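\documentclass[11pt, journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,url,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\ol{\overline}
\def\E{\mathbb{E}}
\newcommand{\mn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
	\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\SVRG}{\textbf{\texttt{GT-SVRG}}}
\newcommand{\SAGA}{\textbf{\texttt{GT-SAGA}}}
\newcommand{\LSVRG}{\textbf{\texttt{GT-LSVRG}}}

\begin{document}
\title{Variance-Reduced Gradient Tracking with Unbalanced Data:\\
\SVRG{} Can Be Polynomially Slower than \SAGA{}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\SVRG{} and \SAGA{} solve decentralized finite-sum problems in which each node holds between $m$ and $M$ samples. The published bound for \SAGA{} contains a factor $M/m$ that the bound for \SVRG{} does not, and for this reason \SVRG{} has been regarded as the cheaper method on unbalanced data. We show that the opposite can happen. For all $M\geq m\geq2$ we construct strongly convex quadratics on a directed network, with network size and condition number $Q$ polynomially large in $M$, on which \SAGA{} reaches a small accuracy $\epsilon$ with $\mc{O}(mQ\log\frac1\epsilon)$ local gradient computations. On the same problem \SVRG{} needs $\Omega(MQ\log\frac1\epsilon)$, for every constant step-size and inner-loop length. We then allow nonconvex components with a strongly convex sum. On large complete graphs, for $m\geq2$, $Q\geq\max\{\sqrt M,4\}$ and $e^{-Q}\leq\epsilon\leq1/Q$, the worst-case complexity of optimally tuned \SVRG{} is $\Theta(Q\sqrt M\log\frac1\epsilon)$, even if only one dataset is large. That of \SAGA{} is $\mc{O}((M+Q\sqrt{m_{\rm rms}})\log\frac1\epsilon)$, where $m_{\rm rms}$ is the root mean square of the sample sizes. In both settings, refreshing each snapshot at a node-specific rate attains the bound of \SAGA{} without a gradient table.
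\end{abstract}

\section{Introduction}
Suppose that $n$ nodes, connected by a network, wish to solve
\begin{align*}
\mbox{P1}:\quad\min_{\mb{x}\in\mbb{R}^p}f(\mb{x})\triangleq\frac1n\sum_{i=1}^nf_i(\mb{x}),\qquad
f_i(\mb{x})\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb{x}),
\end{align*}
where the components $f_{i,j}$ are available only at node $i$. We write
$$M\triangleq\max_im_i,\qquad m\triangleq\min_im_i,\qquad m_{\rm rms}\triangleq\Big(\frac1n\sum_im_i^2\Big)^{1/2}.$$
Xin, Khan and Kar combined gradient tracking~\cite{DIGing,harnessing} with SAGA~\cite{SAGA} and with SVRG~\cite{SVRG} to obtain \SAGA{}~\cite{PartI} and \SVRG{}~\cite{PartII}. Their complexity bounds appear in the first row of Table~\ref{tab} and differ by a factor $M/m$ in one term. This difference is presented in~\cite{PartII} as an advantage of \SVRG{} in gradient computations when $M\gg m$; see also~\cite[Remark~2]{journal} and~\cite[Remark~8]{survey}. The conclusion rests on a comparison of two upper bounds.

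In this paper we prove lower bounds for \SVRG{}, and they order the two methods the other way. The cause is that all nodes share one inner-loop length $K$. A node with $M$ samples needs $K$ of order $M$ to amortize its full gradient. The nodes with few samples must then use snapshots that are much older than their own costs require, and old snapshots restrict the step-size.

Algorithm~\ref{alg} states both methods with a single iteration counter; iteration $(t,k)$ of~\cite{PartII} is our iteration $tK+k$. The time $r_{i,j}(k)$ records which past iterate serves as the reference point for $f_{i,j}$. We also include \LSVRG{}, the loopless rule of~\cite{Hofmann,LSVRG,VRDIGing} with refresh probability $1/m_i$ at node $i$. Like \SVRG{}, it stores a constant number of vectors per node.

\begin{algorithm}[H]
\caption{\SVRG{}, \SAGA{} and \LSVRG{} at node $i$}\label{alg}
\begin{algorithmic}[1]
\Require Common starting point $\mb{x}_i^0=\ol{\mb{x}}^0$, step-size $\alpha>0$, weights $W=\{w_{il}\}$; $\mb{y}_i^0=\mb{v}_i^0=\nabla f_i(\mb{x}_i^0)$ and $r_{i,j}(1)=0$.
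\For{$k=1,2,\ldots$}
\State $\mb{x}_i^k=\sum_lw_{il}\mb{x}_l^{k-1}-\alpha\mb{y}_i^{k-1}$
\State Draw $s=s_i^k$ uniformly from $\{1,\ldots,m_i\}$, independently of all other draws.
\State $\mb{v}_i^k=\nabla f_{i,s}(\mb{x}_i^k)-\nabla f_{i,s}\big(\mb{x}_i^{r_{i,s}(k)}\big)+\frac1{m_i}\sum_j\nabla f_{i,j}\big(\mb{x}_i^{r_{i,j}(k)}\big)$
\State $\mb{y}_i^k=\sum_lw_{il}\mb{y}_l^{k-1}+\mb{v}_i^k-\mb{v}_i^{k-1}$
\State Set $r_{i,j}(k+1)=k$ if $j$ is refreshed, and $r_{i,j}(k+1)=r_{i,j}(k)$ otherwise:
\Statex\qquad\quad \SVRG{} refreshes every $j$ when $K$ divides $k$;
\Statex\qquad\quad \SAGA{} refreshes $j=s$;
\Statex\qquad\quad \LSVRG{} refreshes every $j$ when a fresh coin of probability $1/m_i$ succeeds.
\EndFor
\end{algorithmic}
\end{algorithm}

We use the following assumptions, and we put $Q\triangleq L/\mu$ and $J\triangleq\frac1n\mb{1}\mb{1}^\top$.
\begin{assump}\label{sc}
Every $f_{i,j}$ is $\mu$-strongly convex.
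\end{assump}
\begin{assump}\label{smooth}
Every $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{connect}
The matrix $W$ is doubly stochastic and $\sigma\triangleq\|W-J\|<1$.
\end{assump}
\begin{assump}\label{global}
The global cost $f$ is $\mu$-strongly convex.
\end{assump}
The setting of~\cite{PartII} is Assumptions~\ref{sc}--\ref{connect}. Its analysis uses Assumption~\ref{sc} only through the weaker Assumption~\ref{global}, and the journal version~\cite{journal} is stated under Assumptions~\ref{smooth}--\ref{global}.

Let $\mb{x}^*$ minimize $f$, and define
$$\mc{E}_k\triangleq\frac1n\sum_i\E\|\mb{x}_i^k-\mb{x}^*\|^2,\qquad
\mc{R}_0\triangleq\|\ol{\mb{x}}^0-\mb{x}^*\|^2+\frac1{nL^2}\sum_i\|\nabla f_i(\mb{x}^*)\|^2.$$
In all our examples $\nabla f_i(\mb{x}^*)=\mb{0}$, so that $\mc{R}_0=\mc{E}_0$. Let $k_\epsilon$ be the first iteration from which $\mc{E}_k\leq\epsilon\mc{R}_0$ always holds. The \emph{complexity} $T(\epsilon)$ is the largest expected number of component gradients that a node computes in $k_\epsilon$ iterations. For \SVRG{} we charge $m_i+2K$ per inner loop, as in~\cite{PartII}, so that
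\begin{equation}\label{cost}
T(\epsilon)=2k_\epsilon+M\lceil k_\epsilon/K\rceil.
\end{equation}
For the other two methods $T(\epsilon)\leq M+3k_\epsilon$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Our first theorem gives an example that satisfies all the assumptions of~\cite{PartII}.

\begin{theorem}\label{thm1}
For all $M\geq m\geq2$ there is a positive, non-symmetric, doubly stochastic matrix $W$ on $n\leq M^C$ nodes, three of them marked, with the following property. Let $Q\geq M^C$, and let the sizes $m_i$ have minimum $m$ and maximum $M$ and equal $m$ at the marked nodes. Then there are a starting point and quadratic components on $\mbb{R}^5$, satisfying Assumptions~\ref{sc}--\ref{connect}, such that for all $0<\epsilon\leq1/Q$:
\begin{enumerate}
\item[(a)] \SVRG{} has $T(\epsilon)\geq cMQ\log\frac1\epsilon$ for every $\alpha>0$ and $K\geq1$, and some choice of $\alpha,K$ attains this order;
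\item[(b)] \SAGA{} and \LSVRG{} with $\alpha=c/(mL)$ have $T(\epsilon)\leq CmQ\log\frac1\epsilon$.
\end{enumerate}
\end{theorem}

The next two theorems concern the worst case under Assumptions~\ref{smooth}--\ref{global}.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{smooth}--\ref{global} hold, and let $n\geq\sqrt M$ and $0<\epsilon\leq\frac12$. Put $\tau=m_{\rm rms}$ for \SAGA{} and \LSVRG{}, and $\tau=M$ for \SVRG{} with $K=M$. Then, with $\alpha=c/(\mu\mc{T})$,
$$T(\epsilon)\leq C\,\mc{T}\log\frac{\mc{T}}{\epsilon},\qquad\text{where}\quad\mc{T}\triangleq M+\frac{Q\sqrt\tau}{(1-\sigma)^2}.$$
\end{theorem}

\begin{theorem}\label{thm3}
Let $W=J$, $Q\geq\max\{\sqrt M,4\}$, $n\geq C\sqrt M\log Q$ and $e^{-Q}\leq\epsilon\leq1/Q$. Fix any sizes $m_i\geq2$ with maximum $M$. For every $\alpha>0$ and $K\geq1$ there is a problem with these sizes and $p=1$, satisfying Assumptions~\ref{smooth}--\ref{global}, on which \SVRG{} has
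$$T(\epsilon)\geq cQ\sqrt M\log\frac1\epsilon.$$
\end{theorem}

In the range of Theorem~\ref{thm3} we have $\mc{T}\leq2Q\sqrt M$ and $\log(\mc{T}/\epsilon)=\mc{O}(\log\frac1\epsilon)$, so the two bounds for \SVRG{} match. They also limit how far the bound of~\cite{PartII} can be improved under the hypotheses that its proof uses. The cost of \SVRG{} is not $\mc{O}(M\log\frac1\epsilon)$ when $M=o(Q^2)$. Hence the term $Q^2$ cannot be replaced by $o(Q^2)$, even with $\sigma=0$ and arbitrarily many nodes.

\begin{table}[!h]
\caption{Local gradient computations divided by $\log\frac1\epsilon$, in the parameter ranges of the cited theorems}\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \SVRG{} & \SAGA{} \\ \hline
Upper bounds stated in~\cite{PartII,PartI} & $\mc{O}\big(M+\frac{Q^2}{(1-\sigma)^2}\big)$ & $\mc{O}\big(M+\frac Mm\frac{Q^2}{(1-\sigma)^2}\big)$ \\ \hline
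Strongly convex example (Theorem~\ref{thm1}) & $\Theta(MQ)$ & $\mc{O}(mQ)$ \\ \hline
Worst case, $W=J$, nonconvex components (Theorems~\ref{thm2}, \ref{thm3}) & $\Theta(Q\sqrt M)$ & $\mc{O}(M+Q\sqrt{m_{\rm rms}})$ \\ \hline
\end{tabular}
\end{table}

\textbf{Comparison with related work:}
The closest results are the upper bounds of~\cite{PartI,PartII,journal}; in~\cite{journal} the term $Q^2$ for \SVRG{} is multiplied by $\log Q$. Faster methods are known for equal sample sizes and symmetric weights~\cite{VRDIGing,LiuLow}. Oracle lower bounds such as~\cite{Hendrikx} apply to a whole class of methods and do not distinguish two of its members, and the exact rates in~\cite{TianChaiXu} concern gradient tracking with full gradients. We know of no earlier polynomial separation between \SVRG{} and \SAGA{}. On a single machine, SVRG can beat SAGA by a logarithmic factor~\cite{Hannah}. With nonconvex components, centralized SVRG with mini-batches of size $n$ and mean epoch length $M$ admits steps of order $\min\{1,\sqrt{n/M}\}/L$~\cite[Theorem~3.1]{KatyushaX}. Theorem~\ref{thm3} shows that, for large $n$, \SVRG{} does not inherit this gain.

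We use several known ideas. The amplification of additive noise by gradient tracking is studied in~\cite{Koloskova} and, for non-symmetric weights including the directed ring, in~\cite{ACS}. Testing mean-square stability by the energy of an impulse response is standard in control~\cite{BamiehFilo}. The descent argument for Theorem~\ref{thm2} follows the pattern of~\cite{Reddi,ncSAGA}, and the view that noise smooths a cost function appears in~\cite{Kleinberg}. The main new ingredients are the two constructions, in which the age of the snapshots determines the complexity.

\textbf{Comparison with \texttt{GT-SAGA}:}
In Theorem~\ref{thm1}, it is \SVRG{} that pays the factor $M/m$. Theorems~\ref{thm2} and~\ref{thm3} separate the worst-case complexities as well. In the range of Theorem~\ref{thm3}, let one node hold $M$ samples and all others $m$, and let $n\geq(M/m)^2$ and $Q\geq M$. Then $m_{\rm rms}\leq\sqrt2\,m$, and the ratio of the two complexities is $\Omega(\sqrt{M/m})$.

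Neither gap is a price for saving memory, because \LSVRG{} obeys the same upper bounds as \SAGA{}. Our proofs allow its coins to be correlated across nodes. If all nodes compare one shared uniform random number with $1/m_i$, and only two sizes occur, then the longest refresh in an iteration costs at most two gradients in expectation. In that case the gaps persist when every node must wait for the slowest one.

The scope of these results is as follows. Theorem~\ref{thm1} concerns designed weights, and its exponent $C$ is large and not optimized. Theorem~\ref{thm3} uses the best-connected network but needs nonconvex components. We do not claim that \SAGA{} is always the faster method, and we leave open whether a polynomial gap in its favor can occur with convex components and symmetric weights.

The next section contains the proofs.

\section{\SVRG{}: Complexity Analysis}
We stack the local variables into $\mb{x}^k,\mb{y}^k,\mb{v}^k$ and let $W$ act on the node index. A bar denotes the average over the nodes, and $\Delta a^k\triangleq a^{k+1}-a^k$. All three methods satisfy
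\begin{equation}\label{GT}
\mb{x}^{k+1}=W\mb{x}^k-\alpha\mb{y}^k,\qquad\mb{y}^{k+1}=W\mb{y}^k+\mb{v}^{k+1}-\mb{v}^k.
\end{equation}
Define $\mb{e}_i^k\triangleq\mb{v}_i^k-\nabla f_i(\mb{x}_i^k)$ and $\mb{h}^k\triangleq\frac1n\sum_i\nabla f_i(\mb{x}_i^k)$. Averaging~\eqref{GT} gives $\ol{\mb{y}}^k=\ol{\mb{v}}^k$, and therefore
\begin{equation}\label{mean}
\ol{\mb{x}}^{k+1}=\ol{\mb{x}}^k-\alpha(\mb{h}^k+\ol{\mb{e}}^k).
\end{equation}
For \SVRG{}, every reference time equals $r(k)\triangleq K\lfloor(k-1)/K\rfloor$.

\subsection{Preliminaries}
Let $\mc{F}^k$ be generated by the random draws of iterations $1,\ldots,k-1$. It determines $\mb{x}^k$ and all $r_{i,j}(k)$. We have $\mb{e}^0=\mb{0}$. For $k\geq1$, given $\mc{F}^k$, the errors $\mb{e}_i^k$ are independent and centered, and
\begin{equation}\label{var}
\E\big[\|\mb{e}_i^k\|^2\,\big|\,\mc{F}^k\big]\leq\frac1{m_i}\sum_j\big\|\nabla f_{i,j}(\mb{x}_i^k)-\nabla f_{i,j}\big(\mb{x}_i^{r_{i,j}(k)}\big)\big\|^2.
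\end{equation}
The same inequality holds for any subset of the coordinates.

Both constructions use \emph{balanced signs} $\varsigma_{i,1},\ldots,\varsigma_{i,m_i}$. Of these, $\lfloor m_i/2\rfloor$ equal $1$, as many equal $-1$, and the remaining one, if any, equals $0$. For $m_i\geq2$, a uniformly drawn sign has mean zero and mean square at least $\frac23$, and no value has probability above $\frac12$.

For the upper bounds, put $\rho\triangleq1-\alpha\mu/4$, fix a finite horizon $\ol k$, and define
$$\mn{a}^2\triangleq\sum_{k=0}^{\ol k}\rho^{-2k}\,\E\|a^k\|^2,\qquad
\Lambda_i(a)^2\triangleq\sum_{k=1}^{\ol k}\frac{\rho^{-2k}}{m_i}\sum_j\E\big\|a^k-a^{r_{i,j}(k)}\big\|^2.$$
No constant below depends on $\ol k$. Delaying a sequence by one step multiplies its norm by at most $1/\rho$. Hence, if nonnegative numbers satisfy $t_k\leq qt_{k-1}+s_k$ with $t_{-1}=0$ and $0\leq q<\rho^2$, then
\begin{equation}\label{geo}
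\mn{t}\leq\frac{\mn{s}}{\rho-q},\qquad\sum_{k\leq\ol k}\rho^{-2k}t_k\leq\frac1{\rho^2-q}\sum_{k\leq\ol k}\rho^{-2k}s_k.
\end{equation}

The \emph{age} of node $i$ is $\tau_i\triangleq K$ for \SVRG{}, and $\tau_i\triangleq m_i$ for the other two methods. The first lemma bounds $\Lambda_i$ in terms of the age.

\begin{lem}\label{age}
Let $\alpha\mu\tau_i\leq\frac14$, and let $a^k$ be $\mc{F}^k$-measurable.
\begin{enumerate}
\item[(a)] If $\Delta a^k=b^k+\xi^k$, where $b^k,\xi^k$ are $\mc{F}^{k+1}$-measurable and $\E[\xi^k|\mc{F}^k]=0$, then
$\Lambda_i(a)\leq C\tau_i\mn{b}+C\sqrt{\tau_i}\mn{\xi}$.
\item[(b)] If $a^0=0$, then $\Lambda_i(a)\leq C\sqrt K\mn{a}$ for \SVRG{}, and $\Lambda_i(a)\leq C\mn{a}$ for the other two methods.
\end{enumerate}
\end{lem}
\begin{proof}
Note that $\rho^2\geq1-1/(8\tau_i)$. By the triangle inequality, it suffices in (a) to treat the cases $\xi=0$ and $b=0$.

For \SVRG{}, $\E\|a^k-a^{r(k)}\|^2$ is at most $K\sum_{l=r(k)}^{k-1}\E\|b^l\|^2$ in the first case and equals $\sum_{l=r(k)}^{k-1}\E\|\xi^l\|^2$ in the second. Each $l$ occurs for at most $K$ values of $k$, and $\rho^{-2K}\leq2$. This gives (a). Likewise $\sum_k\rho^{-2k}\E\|a^{r(k)}\|^2\leq2K\mn{a}^2$, which gives (b).

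For the other two methods, let $I_j^k$ indicate that $j$ is refreshed at iteration $k$, so that $\E[I_j^k|\mc{F}^k]=1/m_i$. Put $u_j^0=0$, $u_j^k=a^k-a^{r_{i,j}(k)}$ and $t_k=\frac1{m_i}\sum_j\E\|u_j^k\|^2$. Then
$$u_j^{k+1}=(1-I_j^k)u_j^k+\Delta a^k.$$
If $\xi=0$, Minkowski's inequality gives $\sqrt{t_{k+1}}\leq(1-\frac1{2m_i})\sqrt{t_k}+(\E\|b^k\|^2)^{1/2}$. If $b=0$, then
$$t_{k+1}=\Big(1-\frac1{m_i}\Big)t_k+\E\|\xi^k\|^2-2\E\Big\langle\xi^k,\frac1{m_i}\sum_jI_j^ku_j^k\Big\rangle\leq\Big(1-\frac1{2m_i}\Big)t_k+3\E\|\xi^k\|^2,$$
because the second argument of the inner product has mean square at most $t_k/m_i$. In both cases~\eqref{geo} gives (a). Finally, $t'_k=\frac1{m_i}\sum_j\E\|a^{r_{i,j}(k)}\|^2$ satisfies $t'_1=0$ and $t'_{k+1}=(1-\frac1{m_i})t'_k+\frac1{m_i}\E\|a^k\|^2$, so~\eqref{geo} gives (b).
\end{proof}

The second lemma goes in the opposite direction: a slowly varying signal cannot be close to a piecewise constant one.

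\begin{lem}\label{hold}
Let $g\in\ell^2(\mbb{Z})$, and let $\tilde g$ be constant on each interval of a partition of $\mbb{Z}$ into intervals of length $K$. For every integer $b$ with $2\leq b\leq K$,
$$\|\Delta g\|_2^2\leq64b^{-2}\|g-\tilde g\|_2^2+16b^2\|\Delta^2g\|_2^2.$$
\end{lem}
\begin{proof}
Refine the partition into intervals $I$ with $b\leq|I|\leq2b$, and put $d=\max_{k\in I}|\Delta g_k|$. If $\sum_I|\Delta^2g_k|\leq d/2$, then all increments on $I$ have the same sign and size at least $d/2$. In that case
$$\sum_I(g_k-\tilde g_k)^2\geq\frac{d^2}4\cdot\frac{|I|^3-|I|}{12}\geq\frac{d^2|I|^3}{64}.$$
Otherwise $d^2\leq4|I|\sum_I(\Delta^2g_k)^2$ by the Cauchy--Schwarz inequality. Use these bounds in $\sum_I(\Delta g_k)^2\leq|I|d^2$ and sum over $I$.
\end{proof}

\subsection{Auxiliary Results}
We begin with the network of Theorem~\ref{thm1}. Let $R=C_1M$, where $C_1$ is a sufficiently large absolute integer, and set
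$$\ell=R^8,\quad n=3\ell,\quad\beta=R^{-6},\quad\theta=R^{-11/2},\quad\gamma=(1-\beta)\theta^{1/\ell},\quad\delta=1-\beta-\gamma.$$
For large $R$ we have $\delta\geq2/\ell$. Index the nodes modulo $n$, let $(Px)_i=x_{i-1}$, and define
\begin{equation}\label{ring}
W=\beta I+\gamma P+\delta J.
\end{equation}
This is a directed ring with weak self-loops and weak uniform mixing, and $\sigma\leq1-\delta$. The marked nodes are $0$, $\ell$ and $2\ell$.

The next lemma describes what a gradient error at one marked node does to the following one. It produces a large response that varies on the time scale $R$, while the increments of that response have total energy of order one. The constants in the lemma do not depend on $C_1$.

\begin{lem}\label{transfer}
There is an absolute constant $a_0\in(0,1]$ with the following property. Let $0<u\leq\ell^{-6}$ and $0\leq a\leq a_0$, let $\Pi$ be the coordinate projection onto two nodes $i$ and $i'=i+\ell$, and let
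$$G(z)=(z-1)\big((zI-W)^2+(z-1)(uI+a\Pi)\big)^{-1}=\sum_{k\geq1}G_kz^{-k}.$$
Then $G$ has no pole in $\Omega=\{|z|\geq1-u/2\}$. On every circle $|z|=\varrho\in[1-u/2,1]$:
\begin{enumerate}
\item[(a)] $\|(z-1)G\|\leq C\ell^6$ and $\|G\|\leq C\ell^6/u$;
\item[(b)] the four entries of $(z-1)G$ indexed by $\{i,i'\}$ have mean square at most $C$.
\end{enumerate}
Moreover, the sequence $g_k=(G_k)_{i',i}$, extended by zero for $k\leq0$, satisfies
\begin{equation}\label{energy}
\|\Delta g\|_2\geq c,\qquad\|\Delta^2g\|_2\leq C/R.
\end{equation}
\end{lem}
\begin{proof}
Let $z\in\Omega$ and $\zeta=\min\{1,|z-1|\}$. We use the elementary bound
\begin{equation}\label{pole}
|z-1+t|\geq\max\{t/2,\ |z-1|/3\}\qquad(u\leq t\leq1).
\end{equation}

\emph{The ring alone.} Put $B=\beta I+\gamma P$ and $S=(z-1)(zI-B)^{-2}$. Since $\|B\|=1-\delta$, we have $\|S\|\leq2\ell^2\zeta$. Let $\psi=(\gamma/(z-\beta))^\ell$, so that $|\psi|\leq2\theta$. Expanding $S$ in powers of $P$ shows that its entries $S_d\triangleq S_{i+d\ell,i}$, $d=0,1,2$, are
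$$S_d=\frac{z-1}{(z-\beta)^2}\sum_{q\geq0}\big((d+3q)\ell+1\big)\psi^{d+3q}.$$
Since $\ell\theta=R^{5/2}$ and $\ell\theta^2=R^{-3}$,
\begin{equation}\label{Sd}
|S_0|\leq C\zeta,\qquad|S_1|\leq CR^{5/2}\zeta,\qquad|S_2|\leq CR^{-3}\zeta.
\end{equation}
For $z=\varrho e^{\mathrm{i}\omega}$ with $|\omega|\leq\pi$, we have $|z-\beta|^2=(\varrho-\beta)^2+4\varrho\beta\sin^2(\omega/2)$. As $\ell\beta=R^2$, this gives $\theta e^{-CR^2\omega^2}\leq|\psi|\leq2\theta e^{-cR^2\omega^2}$. On these circles $|S_1|=\Theta(\ell|z-1||\psi|)$, and $c|\omega|\leq|z-1|\leq|\omega|+u$. Therefore
\begin{equation}\label{moments}
\int_{-\pi}^{\pi}|(z-1)^jS_1|^2\,d\omega=\Theta\big(R^5\cdot R^{-2j-3}\big)=\Theta(R^{2-2j}),\qquad j=1,2.
\end{equation}

\emph{Adding $J$ and $u$.} The matrices $W$ and $B$ agree on the range of $I-J$. Hence, for $a=0$, $G$ equals
$$G^\circ=\frac J{z-1+u}+N,\qquad N\triangleq(I-J)(I+uS)^{-1}S,\qquad\|N\|\leq4\ell^2.$$
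We have $JS=s_0J$, where $s_0=(z-1)/(z-1+\delta)^2$, and $\|(I+uS)^{-1}S-S\|\leq2u\|S\|^2\leq\zeta/\ell$. So the entries $N_d\triangleq N_{i+d\ell,i}$ of the circulant matrix $N$ satisfy
\begin{equation}\label{Nd}
|N_d-S_d|\leq\frac\zeta\ell+\frac{|s_0|}n,\qquad\frac{|s_0|}n\leq C\min\Big\{1,\ n|z-1|,\ \frac1{n|z-1|}\Big\},
\end{equation}
where the second bound follows from~\eqref{pole} and $\delta\geq2/\ell$. Together with~\eqref{Sd}, this yields
\begin{equation}\label{Nbounds}
|N_0|+|N_2|+|N_1N_2|\leq C,\qquad|N_1|\leq CR^{5/2},\qquad|N_d|\leq Cn|z-1|.
\end{equation}

\emph{Adding $a\Pi$.} Write $\Pi=UU^\top$, where the columns of $U$ are the unit vectors of $i$ and $i'$, and put
$$\widehat N=U^\top NU=\begin{bmatrix}N_0&N_2\\N_1&N_0\end{bmatrix},\qquad F=(I+a\widehat N)^{-1},\qquad\chi=\mb{1}_2^\top F\mb{1}_2.$$
By~\eqref{Nbounds}, $D\triangleq\det(I+a\widehat N)=1+\mc{O}(a)$. For small $a_0$ we thus have $\frac12\leq|D|\leq2$ and $\|F\|\leq CR^{5/2}$. Also $\chi=(2+2aN_0-aN_1-aN_2)/D$, so~\eqref{Nbounds} gives $|\chi-2|\leq Cn|z-1|$. Put $\Gamma=n(z-1+u)+a\chi$. By~\eqref{pole} with $t=u+2a/n$, for small $a_0$,
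\begin{equation}\label{Gamma}
|\Gamma|\geq\frac n2\Big|z-1+u+\frac{2a}n\Big|\geq cn\max\{u,|z-1|\}.
\end{equation}
Now $G=(I+aG^\circ\Pi)^{-1}G^\circ$. The Woodbury and Sherman--Morrison formulas give
\begin{equation}\label{Gformula}
G=ZN+\frac{Z\mb{1}\mb{1}^\top Z'}\Gamma,\qquad U^\top GU=F\widehat N+\frac{F\mb{1}_2\mb{1}_2^\top F}\Gamma,
\end{equation}
where $Z=I-aNUFU^\top$ and $Z'=I-aUFU^\top N$ have norm at most $C\ell^3$. With~\eqref{Gamma}, the first formula shows that $G$ has no pole in $\Omega$ and proves (a).

The entry $(i',i)$ of $F\widehat N$ is $N_1/D$, and its other entries are $\mc{O}(1)$ by~\eqref{Nbounds}. The last term of~\eqref{Gformula}, multiplied by $z-1$, is $\mc{O}(R^5/n)=\mc{O}(R^{-3})$. Using~\eqref{Nd}, we obtain on the stated circles
$$(z-1)G_{i',i}=(z-1)S_1/D+\mc{O}(R^{-3}).$$
Now (b) follows from~\eqref{moments}. So does~\eqref{energy}, by Parseval's identity on $|z|=1$.
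\end{proof}

Next we define the components. Let $Q\geq\ell^{14}$ and $\eta=a_0L/20$. Denote the coordinates of $\mb{x}\in\mbb{R}^5$ by $x_{[0]},\ldots,x_{[4]}$, and let $q$ range over $\{0,1,2\}$ modulo $3$. With balanced signs, set
\begin{equation}\label{example}
f_{i,j}(\mb{x})=\frac\mu2\|\mb{x}\|^2+1_{\{i\in\{0,\ell\}\}}\frac{L-\mu}2x_{[3]}^2+\frac\eta2\sum_q1_{\{i=q\ell\}}\Big(x_{[q]}^2+2\varsigma_{i,j}x_{[q]}x_{[q-1]}+x_{[q-1]}^2\Big).
\end{equation}
All Hessians lie between $\mu I$ and $LI$, and $\mb{x}^*=\mb{0}$. Every node starts at $(1,1,1,1,1)$.

The Hessian of each $f_i$ is diagonal, so the coordinates interact only through the errors. Coordinate $q$ carries an error from node $q\ell$ to node $(q+1)\ell$, where sampling transfers it to coordinate $q+1$. The resulting feedback loop is absent from the mean dynamics. Coordinate $3$ rules out large steps, and coordinate $4$ makes small steps slow.

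Fix one coordinate, and let $x^k,e^k\in\mbb{R}^n$ collect its iterates and errors. Taking $z$-transforms in~\eqref{GT} and using $\mb{y}^0=\mb{v}^0$ gives
\begin{equation}\label{conv}
x^k=G_{k+1}\mb{1}-\alpha\sum_{l=1}^{k-1}G_{k-l}e^l.
\end{equation}
Here $G$ has the form in Lemma~\ref{transfer} with $u=\alpha\mu$. We have $a=\alpha\eta$ for the coordinates $0,1,2$, $a=\alpha(L-\mu)$ for coordinate $3$, and $a=0$ for coordinate $4$.

\begin{lem}\label{ringup}
Run any of the three methods on~\eqref{ring} and~\eqref{example}. Suppose that all ages are at most $M$ and that the marked nodes have age $\tau_*$. If $\alpha=c/(\tau_*L)$ with $c$ small enough, then $\mc{E}_k\leq Q^C\rho^{2k}\mc{E}_0$ for all $k$.
\end{lem}
\begin{proof}
Call a pair (node, coordinate) \emph{active} if the corresponding diagonal entry of $\nabla^2f_i$ exceeds $\mu$, and \emph{passive} otherwise. Let $V_{\rm a}$ and $V_{\rm p}$ be the norms $\mn{\cdot}$ of the active and passive parts of $\alpha\mb{e}$. Each $\nabla^2f_{i,j}$ is block diagonal with respect to this split, and its passive block is $\mu I$. By~\eqref{var} and Lemma~\ref{age}(a) with $\xi=0$,
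$$V_{\rm a}\leq C\alpha L\tau_*\mn{\Delta\mb{x}_{\rm active}},\qquad V_{\rm p}\leq CuM\mn{\Delta\mb{x}}.$$
By~\eqref{conv}, each coordinate of $\Delta\mb{x}$ is a deterministic sequence plus a causal convolution of $-\alpha e$ with transfer function $(z-1)G$. A causal convolution multiplies $\mn{\cdot}$ by at most the largest norm of its transfer function on $|z|=\rho$. On a scalar sequence of centered uncorrelated variables, the root mean square on that circle can replace the maximum. We use Lemma~\ref{transfer}(b) for the at most two active nodes of each coordinate, and Lemma~\ref{transfer}(a) for everything else. With $I_0=\ell^6\|\mb{x}^0\|$, this gives
$$V_{\rm a}\leq C\alpha L\tau_*\big(I_0+V_{\rm a}+\ell^6V_{\rm p}\big),\qquad V_{\rm p}\leq CuM\big(I_0+\ell^6V_{\rm a}+\ell^6V_{\rm p}\big).$$
For small $c$, the first inequality gives $V_{\rm a}\leq I_0+\ell^6V_{\rm p}$. Since $uM\leq\ell^{-13}$, the second then gives $V_{\rm p}\leq C\ell^{-7}I_0$. Hence $\mn{\alpha\mb{e}}\leq CI_0$. By~\eqref{conv} and Lemma~\ref{transfer}(a), $\mn{\mb{x}}\leq C\ell^{12}\|\mb{x}^0\|/u\leq Q^C\|\mb{x}^0\|$. The horizon is arbitrary, so the claim follows.
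\end{proof}

For \SVRG{} with $K\leq M$, this step-size is the largest possible up to a constant.

\begin{lem}\label{ringlow}
Run \SVRG{} on~\eqref{ring} and~\eqref{example}. If $\alpha L\geq20$ or $\alpha L\min\{K,M\}\geq C$, then $\mc{E}_k$ is unbounded.
\end{lem}
\begin{proof}
Suppose first that $\alpha L\geq20$. Coordinate $3$ has no error, so
$$x^{k+1}=2Wx^k-W^2x^{k-1}-\alpha H(x^k-x^{k-1}),$$
where $H$ is diagonal, with entries $L$ at the nodes $0,\ell$ and $\mu$ elsewhere. We claim that $\|x^k\|_\infty\geq2\|x^{k-1}\|_\infty$ and that $\|x^k\|_\infty$ is attained at node $0$ or $\ell$. This holds for $x^1=\mb{1}-\alpha H\mb{1}$. If it holds at time $k$, then the maximizing node has $|x_i^{k+1}|\geq\frac12(\alpha L-5)\|x^k\|_\infty$. Every node other than $0,\ell$ has $|x_i^{k+1}|\leq\frac12(5+3\alpha\mu)\|x^k\|_\infty$, which is no larger. The claim follows by induction, and $x^k$ is unbounded.

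Now let $\alpha L<20$. Then $a=\alpha\eta\leq a_0$ and $u\leq\ell^{-6}$, so Lemma~\ref{transfer} applies to the coordinates $0,1,2$. Since $W$ is circulant, they share the same sequence $g$. Let $\nu_q^k$ be the variance of coordinate $q$ of $\mb{e}^k_{q\ell}$, and let $\nu^k=\sum_q\nu_q^k$.

At node $(q+1)\ell$, coordinate $q+1$ of the error is $\eta$ times the drawn sign times coordinate $q$ of $\mb{x}_{(q+1)\ell}^k-\mb{x}_{(q+1)\ell}^{r(k)}$. Expand this difference by~\eqref{conv}. Errors at different nodes or times are centered and uncorrelated, so we may keep only those at node $q\ell$. Summing over $q$ gives
$$\nu^k\geq\sum_{l=1}^{k-1}A_{k,l}\,\nu^l,\qquad A_{k,l}\triangleq\tfrac23a^2\big(g_{k-l}-g_{r(k)-l}\big)^2.$$

Fix $l\geq1$ and extend $r(k)$ to $k\in\mbb{Z}$ by the same formula; then $A_{k,l}=0$ for $k\leq l$. The map $k\mapsto g_{r(k)-l}$ is constant on intervals of length $K$. For $K\geq2$, apply Lemma~\ref{hold} with $b=\min\{K,M\}$. By~\eqref{energy} and $R=C_1M$, its last term is at most $\frac12\|\Delta g\|_2^2$ when $C_1$ is large. Hence
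$$\sum_{k>l}A_{k,l}\geq ca^2\min\{K,M\}^2.$$
For $K=1$ this follows directly from~\eqref{energy}. By hypothesis, the right-hand side is at least $4$.

Since $A_{k+K,l+K}=A_{k,l}$, there is one finite $d$ such that $\sum_{k=l+1}^{l+d}A_{k,l}\geq2$ for all $l\geq1$. Therefore $\sum_{k\leq t+d}\nu^k\geq2\sum_{k\leq t}\nu^k$ for all $t$. Also $\nu^1>0$, because every coordinate moves in the first step. So $\nu^k$ is unbounded. Finally, $\nu^k\leq2n\eta^2(\mc{E}_k+\mc{E}_{r(k)})$.
\end{proof}

We turn to general problems under Assumptions~\ref{smooth}--\ref{global}.

\begin{lem}\label{general}
Let Assumptions~\ref{smooth}--\ref{global} hold. Put $\tau=(\frac1n\sum_i\tau_i^2)^{1/2}$, and suppose that
$$n\geq\sqrt\tau,\qquad\alpha\mu\max_i\tau_i\leq\frac14,\qquad\vartheta\triangleq\frac{\alpha L\sqrt\tau}{(1-\sigma)^2}\leq c.$$
Then each of the three methods satisfies $\mc{E}_k\leq C\rho^{2k}\mc{R}_0/(\alpha\mu)$ for all $k$.
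\end{lem}
\begin{proof}
Let $\mb{x}_\perp=(I-J)\mb{x}$ and $\mb{y}_\perp=(I-J)\mb{y}$, and put
$$X=\frac{\mn{\mb{x}_\perp}}{\sqrt n},\qquad Y=\frac{\mn{\mb{y}_\perp}}{\sqrt n},\qquad V=\frac{\mn{\mb{e}}}{\sqrt n},\qquad H=\mn{\mb{h}},\qquad Y_0=\frac{\|\mb{y}^0\|}{\sqrt n}.$$
Then $Y_0^2\leq2L^2\mc{R}_0$, and $\mn{\ol{\mb{e}}}=V/\sqrt n$ by conditional independence. We have $\|\Delta\mb{v}^k\|\leq\|\Delta\mb{e}^k\|+L\|\Delta\mb{x}^k\|$ and $\rho^2-\sigma\geq(1-\sigma)/2$. So~\eqref{GT}, \eqref{mean} and~\eqref{geo} give
$$X\leq\frac{C\alpha}{1-\sigma}Y,\qquad Y\leq\frac C{1-\sigma}\big(Y_0+V+LX+\alpha LH\big).$$
Since $\vartheta$ is small, it follows that
\begin{equation}\label{X}
X\leq\frac{C\alpha}{(1-\sigma)^2}\big(Y_0+V+\alpha LH\big).
\end{equation}
By~\eqref{var}, $\mn{\mb{e}_i}\leq L\Lambda_i(\mb{x}_{\perp,i})+L\Lambda_i(\ol{\mb{x}})$. Apply Lemma~\ref{age}(b) to the first term, and Lemma~\ref{age}(a) with~\eqref{mean} to the second. Taking the root mean square over $i$ gives
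\begin{equation}\label{V}
V\leq CL\big(\sqrt\tau X+\alpha\tau H+\alpha\sqrt\tau\,V\big).
\end{equation}
For small $\vartheta$, \eqref{X} and~\eqref{V} imply $V\leq C(Y_0+\alpha L\tau H)$, and then $LX\leq C(Y_0+\vartheta^2H)$. Moreover $(\alpha L)^3\tau^2/n\leq\vartheta^3$, because $n\geq\sqrt\tau$. Hence
\begin{equation}\label{perturb}
L^2X^2+\alpha LV^2/n\leq CY_0^2+H^2/4.
\end{equation}

Let $\phi_k=\E f(\ol{\mb{x}}^k)-f(\mb{x}^*)$. By smoothness, \eqref{mean} and $\alpha L\leq\frac12$,
$$\phi_{k+1}\leq\phi_k-\frac\alpha2\E\|\nabla f(\ol{\mb{x}}^k)\|^2-\frac\alpha4\E\|\mb{h}^k\|^2+\frac\alpha2\E\|\mb{h}^k-\nabla f(\ol{\mb{x}}^k)\|^2+\frac{\alpha^2L}2\E\|\ol{\mb{e}}^k\|^2.$$
By Assumption~\ref{global}, the first two terms on the right sum to at most $(1-\alpha\mu)\phi_k\leq\rho^2\phi_k$. Also $\|\mb{h}^k-\nabla f(\ol{\mb{x}}^k)\|^2\leq L^2\|\mb{x}_\perp^k\|^2/n$. Multiply by $\rho^{-2k}$, sum over $k\leq\ol k$, and use~\eqref{perturb}:
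$$\rho^{-2\ol k}\phi_{\ol k+1}+\frac\alpha8H^2\leq\phi_0+C\alpha Y_0^2\leq CL\mc{R}_0.$$
Thus $\E\|\ol{\mb{x}}^k-\mb{x}^*\|^2\leq CQ\rho^{2k}\mc{R}_0$ for all $k$, and~\eqref{perturb} gives $X^2\leq C\mc{R}_0/(\alpha L)$ for every horizon. Both $Q$ and $1/(\alpha L)$ are at most $1/(\alpha\mu)$.
\end{proof}

The last lemma contains the construction for Theorem~\ref{thm3}. Even when $W=J$ the local iterates differ, because each node takes its own step after mixing. We add narrow bumps to the gradients at half of the nodes and subtract them at the other half. They cancel while the nodes agree. Once the average has moved far enough from the snapshot, sampling noise pushes many nodes of the first half off their bump. The uncancelled bumps then hold the average in place until the next snapshot.

\begin{lem}\label{trap}
There is an absolute constant $C_0$ with the following property. Let $W$, $Q$, $n$ and the sizes $m_i$ be as in Theorem~\ref{thm3}, and let $C_0/\sqrt M\leq\alpha L\leq2$. Then there are $L$-smooth scalar components with $f(x)=\frac\mu2x^2$ and $f_i'(0)=0$ such that, for every $K$, \SVRG{} started at $1$ satisfies, with probability at least $\frac12$,
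$$\ol x^k\geq\exp\Big(-\frac{C\lceil k/K\rceil}{\alpha LQ}\Big)\qquad\text{for all }k\leq Q^3.$$
\end{lem}
\begin{proof}
Let $\kappa>0$ be a small absolute constant. The constants hidden in $\mc{O}(\cdot)$ below do not depend on it. Set
$$L'=\kappa L,\qquad a=\alpha L'\leq2\kappa,\qquad w=\frac{144\mu}{L'},\qquad d=\frac{4w}a=\frac{576}{\kappa^2\alpha LQ}.$$
With $C_0=57600/\kappa^2$ we have $d\leq\frac1{100}$ and $a\geq1/\sqrt M$. Define
$$\varphi(x)=L'\sum_{t\in\mbb{Z}}\max\{0,\ wb_t-|x-b_t|\},\qquad b_t=(1+d)^t.$$
The bumps have disjoint supports, since $w=ad/4$. So $\varphi$ is $L'$-Lipschitz, and $0\leq\varphi(x)\leq2L'w|x|$.

Choose $\lfloor n/2\rfloor$ \emph{noisy} nodes and as many \emph{quiet} nodes. With $f_{i,j}(0)=0$ and balanced signs, let
$$f_{i,j}'(x)=\begin{cases}\mu x+\varphi(x)+L'\varsigma_{i,j}x,&i\text{ noisy},\\ \mu x-\varphi(x),&i\text{ quiet},\end{cases}$$
and let $f'_{i,j}(x)=\mu x$ at the remaining node, if there is one. These components have the stated properties. Let $\varsigma_i^k$ be the sign drawn at a noisy node at time $k\geq1$, and put $\varsigma_i^k=0$ in all other cases. Write $o_i^k=x_i^k-\ol x^k$ and $v^{-1}=0$. Since $W=J$,
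\begin{equation}\label{offset}
\alpha e_i^k=a\varsigma_i^k\big(x_i^k-x_i^{r(k)}\big),\qquad o_i^{k+1}=-\alpha\big(v_i^k-\ol v^k\big)+\alpha\big(v_i^{k-1}-\ol v^{k-1}\big).
\end{equation}
Let $k_*$ be the first $k\geq1$ with $|\ol x^k-\ol x^{r(k)}|>4d\,\ol x^{r(k)}$. For $k<k_*$ we have $\ol x^k\geq(1-4d)^{\lceil k/K\rceil}$. It therefore suffices to show that $\mbb{P}(k_*\leq Q^3)\leq\frac12$.

\emph{Step 1: bounds before $k_*$.} We claim that, for $k<k_*$ and all $i$,
\begin{equation}\label{apriori}
|o_i^k|\leq160w\,\ol x^k,\qquad\alpha|f_i'(x_i^k)|\leq3aw\,\ol x^k,\qquad\alpha|e_i^k|\leq28w\,\ol x^k.
\end{equation}
The first bound holds at $k=0$. Suppose it holds up to time $k$. Since $160w\leq d$ and $\alpha\mu=aw/144$, it implies the second bound. It also gives $|x_i^k-x_i^{r(k)}|\leq7d\,\ol x^k$, which implies the third. Thus $\alpha|v_i^k|\leq32w\,\ol x^k$ and $|\ol x^{k+1}-\ol x^k|\leq32w\,\ol x^k$. Now~\eqref{offset} gives the first bound at time $k+1$.

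Call a time $1\leq k<k_*$ \emph{typical} if $\alpha|\ol e^k|\leq w\,\ol x^k/200$ and at least $n/12$ nodes have $\varsigma_i^k\neq\varsigma_i^{k-1}$. There are at least $n/3$ noisy nodes. Given $\mc{F}^k$, each changes its sign independently with probability at least $\frac12$. By~\eqref{apriori} and Hoeffding's inequality, the probability that $k<k_*$ and $k$ is not typical is at most $3e^{-cn}$.

\emph{Step 2: two barriers.} Suppose that $k_*\leq Q^3$ and that all times $1\leq k<k_*$ are typical. Put $k_0=r(k_*)$. Choose a bump center $b$ and a midpoint $b'$ between consecutive centers such that
$$1-3d\leq b/\ol x^{k_0}\leq1-d,\qquad1+d\leq b'/\ol x^{k_0}\leq1+3d.$$
We claim that, for $k_0\leq k<k_*$,
\begin{equation}\label{barrier}
|\ol x^k-b|\leq\tfrac12wb\ \Longrightarrow\ h^k\leq-\mu b,\qquad\quad|\ol x^k-b'|\leq\tfrac12wb'\ \Longrightarrow\ h^k\geq\tfrac12\mu b'.
\end{equation}
In the second case, all nodes are within $\mc{O}(wb')=\mc{O}(adb')$ of $b'$. For small $\kappa$ they lie outside every bump, so $h^k=\mu\ol x^k$.

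In the first case, put $D=\ol x^{k_0}-\ol x^k\geq db/2$. One step moves the average by $\mc{O}(adb)$, so $k\geq k_0+3$. Hence iterations $k-1$ and $k-2$ both use the snapshot taken at $k_0$. For $l\in\{k-1,k-2\}$, \eqref{apriori} gives $x_i^l-x_i^{k_0}=-D+\mc{O}(wb)$. By~\eqref{offset}, \eqref{apriori} and typicality,
$$\big|o_i^k-aD(\varsigma_i^{k-1}-\varsigma_i^{k-2})\big|\leq\Big(\frac1{100}+\mc{O}(a)\Big)wb\leq\frac{wb}{48}.$$
Note that $aD\geq2wb$. So a node whose sign changed is farther than $wb$ from $b$. It is also within $\mc{O}(adb)$ of $b$, and therefore $\varphi(x_i^k)=0$. At least $n/12$ nodes are of this kind, all of them noisy. Every other node has $|\varphi(x_i^k)-\varphi(\ol x^k)|\leq L'wb/48$. Since $\varphi(\ol x^k)\geq L'wb/2$ and $L'w=144\mu$,
$$h^k\leq\mu\ol x^k-\frac{\varphi(\ol x^k)}{12}+\frac{L'wb}{48}\leq2\mu b-6\mu b+3\mu b=-\mu b.$$
This proves~\eqref{barrier}.

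\emph{Step 3: crossing a barrier is unlikely.} Continue with the hypotheses of Step~2. Each step before $k_*$ then moves the average by at most $(3a+\frac1{200})w\,\ol x^k$. If the exit at $k_*$ is downward, let $k_2$ be the first time after $k_0$ with $\ol x^{k_2}<b-wb/2$, and let $k_1$ be the last earlier time with $\ol x^{k_1}\geq b$. The first implication in~\eqref{barrier} applies for $k_1\leq k<k_2$. If the exit is upward, argue symmetrically with $b'$. In both cases~\eqref{mean} gives
\begin{equation}\label{cross}
\Big|\sum_{k=k_1}^{k_2-1}1_{\{k<k_*\}}\frac{\alpha\ol e^k}{\ol x^{k_0}}\Big|\geq\frac{w+t\alpha\mu}4,\qquad t=k_2-k_1.
\end{equation}
Now fix deterministic times $k_0\leq k_1<k_2\leq k_0+K$, with $k_0$ a multiple of $K$. By~\eqref{apriori} and Hoeffding's lemma, each summand in~\eqref{cross} is, given $\mc{F}^k$, centered and sub-Gaussian with variance proxy $(30w)^2/n$. Since $(w+t\alpha\mu)^2\geq4wt\alpha\mu$, the event~\eqref{cross} has probability at most
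$$2\exp(-cn\alpha\mu/w)=2\exp(-cna/144).$$
Recall that $a\geq1/\sqrt M$. A union bound over the atypical times and the pairs $(k_1,k_2)$ gives
$$\mbb{P}(k_*\leq Q^3)\leq3Q^3e^{-cn}+2Q^6e^{-cn/\sqrt M}\leq\frac12,$$
because $n\geq C\sqrt M\log Q$.
\end{proof}

\subsection{Main Results}
It remains to convert the lemmas into counts of gradient computations.

\textbf{Proof of Theorem~\ref{thm1}:} Use the network~\eqref{ring} and the components~\eqref{example}. Since $M\geq2$, both $n=3\ell$ and $\ell^{14}$ are at most $M^C$.

For (b), apply Lemma~\ref{ringup} with $\tau_*=m$. It gives $k_\epsilon\leq CmQ\log(Q/\epsilon)$, and the claim follows because $\epsilon\leq1/Q$ and $M\leq Q$. The same lemma with $K=\tau_*=M$ shows that \SVRG{} attains $\mc{O}(MQ\log\frac1\epsilon)$.

For the lower bound in (a), let $\alpha$ and $K$ be such that $T(\epsilon)$ is finite. Then $\mc{E}_k$ is bounded, so Lemma~\ref{ringlow} gives $\alpha L<20$ and $\alpha L\min\{K,M\}\leq C$. Coordinate $4$ equals $(1-\alpha\mu)^k$ at every node, so $\mc{E}_k\geq\frac15(1-\alpha\mu)^{2k}\mc{E}_0$. Hence
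$$k_\epsilon\geq\frac c{\alpha\mu}\log\frac1\epsilon\geq cQ\min\{K,M\}\log\frac1\epsilon.$$
By~\eqref{cost}, $T(\epsilon)\geq k_\epsilon M/\min\{K,M\}\geq cMQ\log\frac1\epsilon$. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm2}:} All ages are at most $M$, and their root mean square is $\tau$. So $\alpha=c/(\mu\mc{T})$ satisfies the hypotheses of Lemma~\ref{general}, which gives $k_\epsilon\leq C\mc{T}\log(\mc{T}/\epsilon)$. With $K=M$, all three methods have $T(\epsilon)\leq M+3k_\epsilon$. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm3}:} Start all nodes at $1$, and consider three ranges of the step-size.

If $\alpha L\geq2$, take $f_{i,j}(x)=\frac L2x^2$. Then $|x_i^k|=|1-\alpha L|^k\geq1$, and $T(\epsilon)=\infty$.

If $\alpha L<\min\{2,C_0/\sqrt M\}$, take $f_{i,j}(x)=\frac\mu2x^2$. Then $x_i^k=(1-\alpha\mu)^k$ with $\alpha\mu\leq\frac12$, so $k_\epsilon\geq\frac c{\alpha\mu}\log\frac1\epsilon\geq cQ\sqrt M\log\frac1\epsilon$.

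Otherwise, take the components of Lemma~\ref{trap}. If $k_\epsilon>Q^3$ we are done, because $Q^3\geq Q\sqrt M\log\frac1\epsilon$. If $k_\epsilon\leq Q^3$, then $\mc{E}_k\geq\E(\ol x^k)^2$ and the lemma give
$$\epsilon\geq\frac12\exp\Big(-\frac{C\lceil k_\epsilon/K\rceil}{\alpha LQ}\Big).$$
Since $\epsilon\leq\frac14$ and $\alpha L\geq C_0/\sqrt M$, we conclude from~\eqref{cost} that
$$T(\epsilon)\geq M\lceil k_\epsilon/K\rceil\geq cM\alpha LQ\log\frac1\epsilon\geq cQ\sqrt M\log\frac1\epsilon.$$
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{DIGing} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{harnessing} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018.
\bibitem{SAGA} A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{NeurIPS}, 2014.
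\bibitem{SVRG} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{PartI} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with gradient tracking -- Part I: GT-SAGA,'' arXiv:1909.11774, 2019.
\bibitem{PartII} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with gradient tracking -- Part II: GT-SVRG,'' arXiv:1910.04057, 2019.
\bibitem{journal} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with accelerated convergence,'' \emph{IEEE Trans. Signal Process.}, 2020; arXiv:1912.04230.
\bibitem{survey} R.~Xin, S.~Kar, and U.~A. Khan, ``Gradient tracking and variance reduction for decentralized optimization and machine learning,'' arXiv:2002.05373, 2020.
\bibitem{Hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams, ``Variance reduced stochastic gradient descent with neighbors,'' in \emph{NeurIPS}, 2015.
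\bibitem{LSVRG} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik, ``Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop,'' in \emph{ALT}, 2020.
\bibitem{VRDIGing} H.~Li, Z.~Lin, and Y.~Fang, ``Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization,'' arXiv:2009.04373, 2020.
\bibitem{LiuLow} Z.~Liu and B.~K.~H. Low, ``Decentralized sum-of-nonconvex optimization,'' in \emph{AAAI}, 2024; arXiv:2402.02356.
\bibitem{Hendrikx} H.~Hendrikx, F.~Bach, and L.~Massouli\'e, ``An optimal algorithm for decentralized finite-sum optimization,'' \emph{SIAM J. Optim.}, 2021.
\bibitem{TianChaiXu} Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.
\bibitem{Hannah} R.~Hannah, Y.~Liu, D.~O'Connor, and W.~Yin, ``Breaking the span assumption yields fast finite-sum minimization,'' in \emph{NeurIPS}, 2018.
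\bibitem{KatyushaX} Z.~Allen-Zhu, ``Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization,'' arXiv:1802.03866, 2018.
\bibitem{Koloskova} A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{NeurIPS}, 2021; arXiv:2202.03836.
\bibitem{ACS} S.~A. Alghunaim, H.~Cai, and A.~H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
\bibitem{BamiehFilo} B.~Bamieh and M.~Filo, ``An input--output approach to structured stochastic uncertainty,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{Reddi} S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola, ``Stochastic variance reduction for nonconvex optimization,'' in \emph{ICML}, 2016.
\bibitem{ncSAGA} R.~Xin, U.~A. Khan, and S.~Kar, ``A fast randomized incremental gradient method for decentralized nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, 2022.
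\bibitem{Kleinberg} R.~Kleinberg, Y.~Li, and Y.~Yuan, ``An alternative view: When does SGD escape local minima?'' in \emph{ICML}, 2018.
\end{thebibliography}
\end{document}
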